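# Efficiency and Selection Bias of Covariate-Adaptive Randomization under Non-Normal Errors

Claude

*Autonomous unpublished manuscript*

*Abstract:* For a linear model with normal errors, Zhang (2019) showed that a covariate imbalance of order $o(\sqrt n)$ makes the type II error of the $t$-test asymptotically equal to that of an exactly balanced trial. That paper constructed procedures that are efficient in this sense and have asymptotically no selection bias, and asked whether its power formula holds without normality. We answer this question for a fixed alternative, bounded covariates, and designs whose two arms have asymptotically the same size and covariate distribution. (i) Among exponentially decaying error densities, only the normal density satisfies the formula for all small effects. (ii) For densities proportional to $\exp(-\lambda|x|^q)$, the tolerable imbalance has order $\sqrt n$ if $q>1$ and $n^{1-q}$ if $q<1$. For Laplace errors it drops from $\sqrt n$ to $1$ at an explicit critical effect size. (iii) Above this effect size, every procedure that does not use the final sample size and has asymptotically no selection bias inflates the type II error by a diverging factor, at a set of sample sizes of density one. For $1/2\le q<1$ and discrete covariates, we find the best exponent at which the selection bias of an efficient procedure that does not use the final sample size can decay.

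*Key words and phrases:* Balancing covariates, large deviations, loss of power, phase transition, selection bias, $t$-test.

## 1. Introduction

Covariate-adaptive procedures, such as that of Pocock and Simon (1975), improve the balance of a clinical trial but make its assignments easier to guess. Efron (1971) measured this drawback by the selection bias $SB_n$, the expected proportion of correct guesses, whose smallest value is $1/2$. To choose a procedure, one needs to know how much imbalance the final test can tolerate.

Zhang (2019) studied this question through the relative loss of power $LossP_n$. This is the type II error of the covariate-adjusted $t$-test under exact balance, divided by its type II error under the realized design. For $N(0,\sigma^2)$ errors and a fixed treatment difference $\mu$, Theorem 1 of that paper gives

$$LossP_n=\exp\Big\{-\frac{\mu^2}{8\sigma^2}V_n\big(1+o(1)\big)\Big\},\tag{1.1}$$

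where $V_n$ is of the order of the squared imbalance divided by $n$. The same paper constructs, for each $0<\gamma<1$, a procedure with imbalance $O_P(n^{\gamma/2})$ and $SB_n=1/2+O(n^{-\gamma/2})$. Thus $LossP_n\to1$ and $SB_n\to1/2$ can hold together. Its concluding section leaves open whether (1.1) holds for other error distributions.

Other work on inference after covariate-adaptive randomization allows general errors, but concerns central limit behavior and local alternatives. See Shao, Yu and Zhong (2010), Ma, Hu and Zhang (2015), Zhang (2026), and Tao and Zhang (2026). Those results cannot determine $LossP_n$, which is a ratio of two large deviation probabilities, in the spirit of Hodges and Lehmann (1956). The self-normalized theory of Shao (1997) and Jing, Shao and Wang (2003) concerns large values of the $t$-statistic, whereas we need the probability that a statistic with diverging noncentrality stays bounded. Bentkus et al. (2007) obtained limit distributions for the noncentral statistic. We know of no earlier evaluation of $LossP_n$ without normality.

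In this paper we evaluate $LossP_n$ for bounded covariates and find two mechanisms.

When the errors have light tails, the test fails because all the errors shift together. The loss is then quadratic in the imbalance, with a constant that generally differs from the one in (1.1). Skewness adds a term linear in the difference of the arm sizes. This term is related to the fact that equal allocation need not optimize the error exponent for binary responses (Azriel, Mandel and Rinott, 2012).

For symmetric stretched exponential tails, and for symmetric exponential tails above a critical effect size, the test fails because of one large error. This error both lowers the estimated effect and inflates the estimated variance. Its influence depends on the imbalance to first order, so an imbalance far below $\sqrt n$ can matter. As a result, for procedures that do not use the final sample size, the simultaneous optimality in Zhang (2019) is impossible under Laplace or logistic errors with a large effect. For any given effect, it is also impossible under a suitable, arbitrarily small contamination of the normal law.

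We use exponential tilting with a local limit theorem, as in Bahadur and Ranga Rao (1960). We also use the single large jump principle of Nagaev (1969); see Gantert, Ramanan and Rembart (2014) for weighted sums. Condensation caused by a linear and a quadratic constraint is known in other models (Szavits-Nossan, Evans and Majumdar, 2014; Chatterjee, 2017). Here we need asymptotics that are accurate to a factor $1+o(1)$ near balance and that track the design matrix.

Section 2 gives the expansions of the loss of power. Section 3 gives the lower bound involving the selection bias, and Section 4 shows that its order is attained. Section 5 concludes. All proofs are in the Supplementary Material that follows the references.

## 2. The loss of power under non-normal errors

Let $T_i=1$ or $0$ according as patient $i$ receives treatment 1 or 2, and suppose that

$$Y_i=\mu_1T_i+\mu_2(1-T_i)+\beta^TX_i+\varepsilon_i,\qquad i=1,\dots,n.$$

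We assume the following throughout.

- The $X_i$ are i.i.d. copies of a bounded vector $X\in\mathbb R^I$. With $Z=(1,X^T)^T$, the matrix $G=\mathsf E[ZZ^T]$ is nonsingular.
- The $\varepsilon_i$ are i.i.d. with density $f$, mean zero and variance $\sigma^2$. They are independent of the covariates and assignments.
- The difference $\mu=\mu_1-\mu_2>0$ is fixed.
- The hypothesis $\mu=0$ is rejected when the least squares $t$-statistic $T$ exceeds $t_n=z+O(1/n)$, where $z>0$. This covers both Student and normal critical values.

Put $Z_i=(1,X_i^T)^T$, $s_i=2T_i-1$, and

$$D_n=\sum_{i=1}^ns_i,\qquad \Delta_n=\sum_{i=1}^ns_iZ_i,\qquad V_n=\Delta_n^T\Big(\sum_{i=1}^nZ_iZ_i^T\Big)^{-1}\Delta_n .$$

For centered independent covariates, $V_n$ agrees with the quantity in Zhang (2019) up to a factor $1+o(1)$. Let $\pi_n$ be the probability of $T\le t_n$ given the design $(s_i,Z_i)_{i\le n}$.

**Definition 1.** A deterministic sequence of designs, not necessarily nested, is *regular* if

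- all $Z_i$ lie in the support of $Z$, and
- the empirical distribution of $(s_i,Z_i)$ converges weakly to the law of $(s,Z)$, where $s$ is a fair sign independent of $Z$.

A randomization procedure is regular if this convergence holds in probability.

Regularity implies $\Delta_n=o(n)$ but imposes no rate. Every procedure with $SB_n\to1/2$ is regular (Section S3).

Each of the next two theorems provides a sequence $B_n$ that depends only on $f$, $\mu$, $(t_n)$ and the law of $Z$. The theorems show that $\pi_n\sim B_n$ along every regular sequence with $\Delta_n=0$. We therefore write

$$LossP_n=B_n/\pi_n,$$

and call a procedure *efficient* if $LossP_n\to1$ in probability. The theorems are stated for regular sequences. By the subsequence criterion, they hold in probability for regular procedures.

### 2.1 Light tails

Suppose $f(x)\le Ce^{-\lambda|x|}$ for some $C,\lambda>0$. Let $K(t)=\log\mathsf Ee^{t\varepsilon_1}$ and $K_\pm(t)=\{K(t)\pm K(-t)\}/2$. Define

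$$\mu_c=2K_+'\Big(\frac{\lambda}{1+z}\Big).\tag{2.1}$$

**Theorem 1.** *Suppose $f(x)\le Ce^{-\lambda|x|}$ and $0<\mu<\mu_c$. Let $\theta>0$ solve $K_+'(\theta)=\mu/2$, and put*

$$a_\mu=\theta K_-'(\theta)-K_-(\theta),\qquad b_\mu=\tfrac12\theta^2K_+''(\theta).$$

*There is a sequence $B_n$ such that, along every regular sequence,*

$$-\log LossP_n=a_\mu D_n+\big(b_\mu+o(1)\big)V_n+R_n+o(1),\tag{2.2}$$

*where $R_n=O(|D_n|/\sqrt n+D_n^2/n)$. If $f$ is symmetric, then $a_\mu=0$ and one may take $R_n=0$.*

For normal errors $b_\mu=\mu^2/(8\sigma^2)$, as in (1.1). When $a_\mu\neq0$, a bounded difference between the arm sizes changes the type II error by a constant factor, and exact balance is not optimal.

**Corollary 1.** *Suppose $f(x)\le Ce^{-\lambda|x|}$. If (1.1) holds in probability under complete randomization for all sufficiently small $\mu>0$, then the errors are normal.*

### 2.2 Exponential and heavier tails

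The second regime is described by the following condition.

**Condition H.** The density $f$ is bounded and symmetric, and $f(x)\sim c_0e^{-\lambda|x|^q}$ as $|x|\to\infty$, where $c_0,\lambda>0$ and $0<q\le1$. Also $\mu>\mu_c$, where $\mu_c$ is given by (2.1) if $q=1$, and $\mu_c=0$ if $q<1$.

Under this condition, put

$$x_*=\frac{\mu-\mu_c}{2(1+z)},\qquad \kappa=\frac{\lambda x_*^q}{1+z},\qquad w(Z)=\begin{cases}\exp(-\tfrac12z\kappa Z^TG^{-1}Z),&q=1,\\ 1,&q<1,\end{cases}$$

and

$$\Gamma(\zeta)=\log\frac{\mathsf E[w(Z)\cosh(\kappa Z^TG^{-1}\zeta)]}{\mathsf E[w(Z)]},\qquad \zeta\in\mathbb R^{I+1}.$$

The function $\Gamma$ is even, convex and Lipschitz. It vanishes at $0$ and has a positive definite Hessian there. Hence

$$\Gamma(\zeta)\asymp\min(\|\zeta\|^2,\|\zeta\|).\tag{2.3}$$

**Theorem 2.** *Under Condition H, there is a sequence $B_n$ such that, along every regular sequence,*

$$-\log LossP_n=\big(1+o(1)\big)\,\Gamma\big(n^{q-1}\Delta_n\big)+o(1).\tag{2.4}$$

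The proof shows that, given a type II error, one error has absolute value about $nx_*$. How large it must be depends on the weight of that patient in the least squares estimate. Imbalance changes this weight by $O(\|\Delta_n\|/n)$, and so changes the logarithm of the tail probability by $O(n^{q-1}\|\Delta_n\|)$.

The two theorems give the exact order of the tolerable imbalance in the exponential power family.

**Corollary 2.** *Let $f(x)\propto e^{-\lambda|x|^q}$, and define $d_n$ by the table below. A regular procedure is efficient if and only if $\Delta_n=o_P(d_n)$. Its $LossP_n$ is bounded away from zero in probability if and only if $\Delta_n=O_P(d_n)$.*

| Errors and effect | $d_n$ |
|---|---|
| $q>1$, any $\mu>0$ | $\sqrt n$ |
| $q=1$, $0<\mu<\mu_c$ | $\sqrt n$ |
| $q=1$, $\mu>\mu_c$ | $1$ |
| $0<q<1$, any $\mu>0$ | $n^{1-q}$ |

The requirement is not monotone in the weight of the tail. It is most severe for exponential tails, while for $q<1/2$ complete randomization is already efficient.

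For Laplace errors,

$$\mu_c=\frac{2\sqrt2\,(1+z)}{z(z+2)}\,\sigma ,$$

which is about $1.08\sigma$ when $z=1.96$. For logistic errors and the same $z$, $\mu_c$ is about $1.33\sigma$.

**Remark 1.** Condition H can hold for any effect size, with errors arbitrarily close to normal. Given $\mu>0$, fix $\lambda<(1+z)\mu/2$. Mix the standard normal density with a proportion $\epsilon$ of the density $\lambda e^{-\lambda|x|}/2$. As $\epsilon\to0$, we have $\mu_c\to2\lambda/(1+z)<\mu$. So Condition H holds with $q=1$ for every sufficiently small $\epsilon>0$.

**Remark 2.** Theorems 1 and 2 also hold for the two-sided test that rejects when $|T|>t_n$.

## 3. Selection bias

From now on, a *procedure* is one rule for assigning an infinite sequence of patients, so it does not use the final sample size. It may depend on the past and on the current covariates in any way. Let $p_k$ be the conditional probability of $T_k=1$ given this information. Then

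$$SB_n=\frac12+\frac1n\sum_{k=1}^n\mathsf E\Big|p_k-\frac12\Big|.$$

**Theorem 3.** *Assume Condition H with $1/2\le q\le1$. Consider any procedure with $SB_n\to1/2$ and $SB_n-1/2=O(n^{q-1})$, and put $\delta_N=SB_N-1/2+N^{-1/2}$. For every $\eta>0$ there is $c>0$ such that*

$$\limsup_{N\to\infty}\frac1N\sum_{n\le N}\mathsf P\Big(LossP_n\ge\exp\Big\{-\frac{cN^{q-1}}{\delta_N}\Big\}\Big)\le\eta.\tag{3.1}$$

*In particular, the procedure is not efficient. If $q>1/2$ and $SB_n-1/2=o(n^{q-1})$, then $LossP_n\to0$ in probability along a set of sample sizes of density one.*

When $q=1$, all the assumptions on the procedure reduce to $SB_n\to1/2$.

**Corollary 3.** *Under Condition H with $q=1$, no procedure has both $SB_n\to1/2$ and $LossP_n$ bounded away from zero in probability.*

## 4. Procedures that attain the bound

Suppose that each covariate has finitely many levels and that every stratum has positive probability. For a stratum $x$, let $\Lambda_n(x)$ be the weighted average of the overall, marginal and within-stratum differences between the arms. The nonnegative weights $w_o,w_{m,1},\dots,w_{m,I},w_s$ are assumed to satisfy $w_s+w_{m,j}>0$ for all $j$. The procedure of Zhang (2019) uses

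$$p_n=g\Big(\frac{4\Lambda_{n-1}(X_n)}{(n-1)^\gamma}\Big),\qquad 0<\gamma<1,\tag{4.1}$$

where $g:\mathbb R\to[0,1]$ is non-increasing, $g(0)=1/2$ and $g'(0)<0$. Theorem 5 of that paper gives

$$\mathsf E\|\Delta_n\|^2+\mathsf E\max_x\Lambda_n(x)^2=O(n^\gamma),\qquad SB_n-\tfrac12=O(n^{-\gamma/2}).\tag{4.2}$$

Write $\xi_n\asymp_Pc_n$ if $\liminf_n\mathsf P(M^{-1}\le\xi_n/c_n\le M)\to1$ as $M\to\infty$.

**Theorem 4.** *Consider the procedure (4.1) in the setting of this section.*

*(i) Under Condition H, it is efficient if and only if $\gamma<2(1-q)$. If $\gamma\ge2(1-q)$, then*
$$-\log LossP_n\asymp_Pn^{\gamma/2+q-1}.$$

*(ii) Under the assumptions of Theorem 1, it is efficient if and only if $a_\mu=0$. Otherwise $|\log LossP_n|\asymp_Pn^{\gamma/2}$.*

By (4.2) and part (i), the order of the exponent in (3.1) cannot be increased. Theorems 3 and 4 also give the best rate of selection bias that is compatible with efficiency.

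**Corollary 4.** *In the setting of this section, assume Condition H with $1/2\le q<1$, and let $b>0$. An efficient procedure with $SB_n-1/2=O(n^{-b})$ exists if and only if $b<1-q$.*

Under Condition H with $q=1$, the procedures (4.1) multiply the type II error by the exponential of a quantity of order $n^{\gamma/2}$. Pocock and Simon's biased coin procedure with squared marginal differences behaves differently. Its marginal imbalances are $O_P(1)$ and its within-stratum imbalances are $O_P(\sqrt n)$ (Hu and Zhang, 2020). It is therefore regular, and by Theorem 2 it multiplies the type II error by only $O_P(1)$. Corollary 3 shows that no procedure with $SB_n\to1/2$ can match this.

## 5. Concluding Remarks

The $o(\sqrt n)$ criterion of Zhang (2019) extends to symmetric errors in the range of Theorem 1. It is insufficient when $a_\mu\ne0$, and also under Condition H with $q>1/2$. In the latter case, Theorems 3 and 4 give the order of the trade-off between selection bias and loss of power.

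Our results use the fixed-alternative criterion of Zhang (2019), under which both type II errors tend to zero. They make no claim about local alternatives. We have not treated unbounded covariates, asymmetric heavy tails, or the boundary case $q=1$, $\mu=\mu_c$. Finally, a rule that knows the final sample size can correct the imbalance near the end of the trial, as in Blackwell and Hodges (1957). Theorems 1 and 2 apply to such rules when they are regular, but Theorem 3 does not.

---

# Supplementary Material

In Sections S1 and S2 we fix a regular sequence and write $D=D_n$, $V=V_n$ and $m=\mu/2$. Inequalities are asserted for large $n$. The positive constants $c,C$ may change from line to line.

## S1. Deriving the loss of power under light tails

Let $u_i=Z_i^T(\sum_jZ_jZ_j^T)^{-1}\Delta_n$ and $r_i=s_i-u_i$. These are the fitted values and residuals in the regression of $s_i$ on $Z_i$. The hat matrix $H$ of the full model has rank $I+2$ and entries

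$$H_{ij}=Z_i^T\Big(\sum_kZ_kZ_k^T\Big)^{-1}Z_j+\frac{r_ir_j}{n-V}.$$

Put $\Pi=\mathrm{Id}-H$. Orthogonality gives

$$\sum u_i=D,\qquad \sum s_iu_i=\sum u_i^2=V,\qquad \|r\|^2=n-V.\tag{S1.1}$$

Regularity gives $n^{-1}\sum Z_iZ_i^T\to G$ and $n^{-1}\sum s_iZ_iZ_i^T\to0$. Hence

$$V\asymp\frac{\|\Delta_n\|^2}{n}=o(n),\quad \max_i|u_i|\le C\sqrt{V/n},\quad \max_{i,j}|H_{ij}|\le \frac Cn,\quad \sum s_iu_i^2=o(V).\tag{S1.2}$$

The least squares estimate of $m$ is $m+r^T\varepsilon/\|r\|^2$. Its standard error is $\|\Pi\varepsilon\|/(\|r\|\sqrt\nu)$, where $\nu=n-I-2$. So $\pi_n$ is the probability of

$$\mathcal A=\big\{-r^T\varepsilon+\tau\|\Pi\varepsilon\|\ge m(n-V)\big\},\qquad \tau=t_n\sqrt{(n-V)/\nu}.\tag{S1.3}$$

Here $\tau=\tau_n+O(V/n)$, where $\tau_n=t_n\sqrt{n/\nu}=z+O(1/n)$ does not depend on the design.

The next lemma allows us to reach every $\mu<\mu_c$.

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent with densities at most $C_0e^{-\lambda_0|x|}$. Let $1/2\le|r_j|\le2$, $L=-\sum r_j\xi_j$, $A=\mathsf E\|\xi\|^2$ and $0\le h<\lambda_0$. Then, with constants depending only on $C_0,\lambda_0,h$:*

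*(a) $|\mathsf Ee^{\mathrm it\xi_j}|^2\le1-c\min(t^2,1)$;*

*(b) the measure $\mathsf E[e^{h(\|\xi\|-\sqrt A)};L\in dy]$ has a density at most $C/\sqrt n$.*

**Proof.** For (a), let $\xi'$ be the difference of two independent copies of $\xi_j$. Its density is at most $C_0$, and $\mathsf P(|\xi'|\le M)\ge1/2$ for a constant $M$. The set $\{|x|\le M:1-\cos tx\le\epsilon\min(t^2,1)\}$ has length at most $C\sqrt\epsilon$ for $t\ne0$. For a small constant $\epsilon$ we get $\mathsf E(1-\cos t\xi')\ge\epsilon\min(t^2,1)/4$, which is (a).

By (a) and Fourier inversion, any sum of $N\ge3$ of the terms $r_j\xi_j$ has density at most $C/\sqrt N$. For $|t|>1$, two factors of the characteristic function are integrated by Plancherel's theorem.

We next prove

$$\mathsf Ee^{h(\|\xi\|-\sqrt A)}\le C.\tag{S1.4}$$

Bounded densities imply $A\ge cn$. Let $\phi(y)=\sqrt y$ for $y\ge A$, and $\phi(y)=(y+A)/(2\sqrt A)$ for $0\le y\le A$. Then $\phi$ is concave, $\phi(y)\ge\sqrt y$, and $\phi'(y)=1/(2\sqrt{y\vee A})$. Put

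$$A_j=\sum_{l\le j}\xi_l^2+\sum_{l>j}\mathsf E\xi_l^2,\qquad \delta_j=\phi(A_j)-\phi(A_{j-1}).$$

By Jensen's inequality, $\delta_j$ has nonpositive mean given $\xi_1,\dots,\xi_{j-1}$. Also $\delta_j\le|\xi_j|$ and $|\delta_j|\le|\xi_j^2-\mathsf E\xi_j^2|/(2\sqrt A)$. Since $e^x\le1+x+x^2e^{x_+}/2$, the conditional mean of $e^{h\delta_j}$ is at most $1+C/n$. Multiplying these bounds proves (S1.4).

For (b), choose an integer $k\ge2$ such that $p=k/(k-1)$ satisfies $ph<\lambda_0$. Split $\xi$ into $k$ blocks $\xi^{(l)}$ of nearly equal length. Let $L_l$ be the part of $L$ from block $l$, and put

$$F_l=\exp\Big\{h\Big(\|\xi^{(l)}\|-\sqrt{\mathsf E\|\xi^{(l)}\|^2}\Big)_+\Big\}.$$

The triangle inequality gives $e^{h(\|\xi\|-\sqrt A)}\le\prod_lF_l$, and (S1.4) gives $\mathsf EF_l^p\le C$. Let $\psi_l$ be the density of $\mathsf E[F_l;L_l\in dy]$. By the conditional Jensen inequality,

$$\|\psi_l\|_p^p\le(C/\sqrt n)^{p-1}\mathsf EF_l^p,$$

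so $\|\psi_l\|_p\le Cn^{-1/(2k)}$. Young's inequality now gives $\|\psi_1*\cdots*\psi_k\|_\infty\le\prod_l\|\psi_l\|_p\le C/\sqrt n$. $\Box$

**Proof of Theorem 1.**

*Step 1: change of measure.* Let $\Phi$ be smooth near $\pm1$, with even part $\Phi_+$ and odd part $\Phi_-$. Taylor's formula, (S1.1) and (S1.2) give

$$\sum\Phi(r_i)=n\Phi_+(1)+\{\Phi_-(1)-\Phi_-'(1)\}D+\{\tfrac12\Phi_+''(1)-\Phi_+'(1)+o(1)\}V.$$

Put $\mathcal K(t)=\sum K(-tr_i)$ and $v=K_+''(\theta)$. Let $d=V$ if $f$ is symmetric, and $d=V+|D|$ otherwise. Apply the expansion to $K(-\theta r)$, $-rK'(-\theta r)$ and $K''(-\theta r)$, all of which are even in $r$ when $f$ is symmetric. We obtain

$$\mathcal K(\theta)-\theta m(n-V)=-n\{\theta m-K_+(\theta)\}+a_\mu D+(b_\mu+o(1))V,\tag{S1.5}$$

$$\mathcal K'(\theta)-m(n-V)=O(d),\qquad \sum K''(-\theta r_i)=nv+O(d).$$

Since $\mathcal K''\asymp n$ near $\theta$, there is $\hat\theta=\theta+O(d/n)$ with $\mathcal K'(\hat\theta)=m(n-V)$. Replacing $\theta$ by $\hat\theta$ changes the left side of (S1.5) by $O(d^2/n)$.

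Under $\mathsf Q$, let the $\varepsilon_i$ be independent with densities $\exp\{-\hat\theta r_ix-K(-\hat\theta r_i)\}f(x)$. Put $\xi=\varepsilon-H\mathsf E_{\mathsf Q}\varepsilon$.

We have $\mathsf E_{\mathsf Q}\varepsilon_i=K'(-\hat\theta s_i)+O(|u_i|)$, and $\Pi$ annihilates the vector $(K'(-\hat\theta s_i))_i$. Thus $\|\mathsf E_{\mathsf Q}\xi\|^2=O(V)$, and $\max_i|\mathsf E_{\mathsf Q}\xi_i|\to0$ by (S1.2). It follows that

$$A:=\mathsf E_{\mathsf Q}\|\xi\|^2=nv+O(d),\qquad \hat\theta\tau\sqrt A=\theta z\sqrt{nv}+O\big((1+d)/\sqrt n\big).\tag{S1.6}$$

Since $\mu<\mu_c$, we can fix $z\theta<h<\lambda_0<\lambda-\theta$. Lemma 1 then applies to $\xi$ under $\mathsf Q$.

Let $L=-r^T\xi=-r^T\varepsilon-m(n-V)$, which has $\mathsf Q$-mean zero. Put $U=L+\tau\sqrt A$ and $W=\|\Pi\xi\|-\sqrt A$. Since $\Pi\xi=\Pi\varepsilon$,

$$\pi_n=\exp\{\mathcal K(\hat\theta)-\hat\theta m(n-V)+\hat\theta\tau\sqrt A\}\,J_n,\qquad J_n=\mathsf E_{\mathsf Q}[e^{-\hat\theta U};U+\tau W\ge0].\tag{S1.7}$$

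*Step 2: a local limit.* Put $W'=(\|\xi\|^2-A)/(2\sqrt A)$. By Lyapunov's theorem, $(L/\sqrt n,W')$ converges under $\mathsf Q$ to a centered normal law. Its covariance is the average over $s=\pm1$ of the covariance of $(-s\xi_{(s)},\xi_{(s)}^2/(2\sqrt v))$, where $\xi_{(s)}$ is the centered error under the tilt $-\theta s$. This matrix is nonsingular and does not depend on the design. Let $\varphi$ be the limiting density.

Fix $\omega\in\mathbb R$, and let $\chi_j(t)=\mathsf E_{\mathsf Q}\exp\{-\mathrm itr_j\xi_j+\mathrm i\omega\xi_j^2/(2\sqrt A)\}$. Symmetrize and use

$$1-\cos(x+y)\ge\tfrac12(1-\cos x)-(1-\cos y).$$

Lemma 1(a) then gives $|\chi_j(t)|^2\le1-c\min(t^2,1)+C\omega^2/n$. Also $\int|\chi_j|^2\le C$ by Plancherel's theorem.

Fourier inversion and dominated convergence therefore apply. They show that the density of $\sqrt n\,\mathsf E_{\mathsf Q}[e^{\mathrm i\omega W'};U\in dy]$ is uniformly bounded and converges, at each $y$, to $\int e^{\mathrm i\omega x}\varphi(-z\sqrt v,x)\,dx$. By the continuity theorem, for each $M$,

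$$\sqrt n\,\mathsf Q(U\in dy,W'\in dx)\to\varphi(-z\sqrt v,x)\,dy\,dx\quad\text{weakly on }[-M,M]\times\mathbb R.\tag{S1.8}$$

The vector $H\xi=H(\varepsilon-\mathsf E_{\mathsf Q}\varepsilon)$ has bounded moments of every order, because $H$ is a projection of fixed rank. Moreover,

$$|W-W'|\le\frac{\|H\xi\|^2}{2\sqrt A}+\frac{(\|\Pi\xi\|^2-A)^2}{2A^{3/2}}.$$

Hence $\mathsf E_{\mathsf Q}(W-W')^2=O(1/n)$, and (S1.8) also holds with $W$ in place of $W'$.

*Step 3: the tails.* By Lemma 1(b) with exponent $0$, the region $U>M$ contributes at most $C\int_M^\infty e^{-\hat\theta y}dy$ to $\sqrt nJ_n$.

The indicator of $U+\tau W\ge0$ is at most $\exp\{h(\|\xi\|-\sqrt A+U/\tau)\}$. By Lemma 1(b) again, the region $U<-M$ contributes at most $C\int_{-\infty}^{-M}e^{(h/\tau-\hat\theta)y}dy$.

Since $h>z\theta$, both bounds tend to zero as $M\to\infty$, uniformly in large $n$. Therefore

$$\sqrt nJ_n\to J:=\theta^{-1}\int e^{\theta zx}\varphi(-z\sqrt v,x)\,dx\in(0,\infty).$$

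Take

$$B_n=Jn^{-1/2}\exp\{-n(\theta m-K_+(\theta))+\theta z\sqrt{nv}\}.$$

By (S1.5)–(S1.7),

$$\log(\pi_n/B_n)=a_\mu D+(b_\mu+o(1))V+O(d^2/n+d/\sqrt n)+o(1).$$

As $V^2/n+V/\sqrt n=o(V)$, this is (2.2). $\Box$

**Proof of Corollary 1.** Under complete randomization, $D_n/\sqrt n$ and $V_n$ converge in distribution to $N(0,1)$ and $\chi^2(I+1)$, and $R_n=O_P(1)$. So (1.1) and (2.2) force $a_\mu=0$.

Thus $K_-(\theta)/\theta$ is constant for small $\theta>0$. The constant is $K_-'(0)=0$, so the errors are symmetric.

The symmetric case of (2.2) now forces $b_\mu=\mu^2/(8\sigma^2)$, that is, $\sigma^2\theta^2K''(\theta)=K'(\theta)^2$. Hence $1/K'(\theta)-1/(\sigma^2\theta)$ is constant for small $\theta>0$. This constant is zero because $K'(\theta)=\sigma^2\theta+O(\theta^3)$. So $K(\theta)=\sigma^2\theta^2/2$ near zero. $\Box$

## S2. Deriving the loss of power under Condition H

**Proof of Theorem 2.** By symmetry we may replace each $\varepsilon_j$ by $-s_j\varepsilon_j$. Put $\rho_j=1-s_ju_j$, $\tilde H=(s_is_jH_{ij})$ and $\tilde\Pi=\mathrm{Id}-\tilde H$. Then

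$$\mathcal A=\Big\{\sum\rho_j\varepsilon_j+\tau\|\tilde\Pi\varepsilon\|\ge m(n-V)\Big\}.$$

The projection $\tilde\Pi$ annihilates constant vectors, and

$$\sum(\rho_j-1)=-V,\qquad \sum(\rho_j-1)^2=V,\qquad \max_j|\rho_j-1|\to0.\tag{S2.1}$$

Let $\theta_*=\lambda/(1+z)$ if $q=1$, and $\theta_*=0$ if $q<1$. Put $K_*=\log\mathsf Ee^{\theta_*\varepsilon_1}$. Let $m_*$ and $v_*$ be the mean and variance of the density $e^{\theta_*x-K_*}f(x)$. Then $m=m_*+(1+z)x_*$. Define

$$\mathcal I=\theta_*m_*-K_*+\lambda x_*^q,\qquad \zeta_n=n^{q-1}\Delta_n.$$

*Step 1: the size of the large error.* Put

$$K_n(t)=\log\int_{|y|\le nx_*}e^{ty}f(y)\,dy,\qquad \vartheta(x)=\frac{\lambda qx^{q-1}}{1+z}.$$

Let $x/n$ lie in a small neighborhood of $x_*$, and let $|t|\le(1+z/2)\vartheta(x)$. For $|y|\le nx_*$ we have $|ty|\le(1-c)\lambda|y|^q$, so

$$e^{ty}f(y)\le Ce^{-c|y|^q}.\tag{S2.2}$$

In this range of $t$, the first three derivatives of $K_n$ are bounded. By dominated convergence, $(K_n,K_n',K_n'')(t)\to(K_*,m_*,v_*)$ as $n\to\infty$ and $t\to\theta_*$ within the range. The intermediate value theorem then gives $x_n\sim nx_*$ such that

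$$(1+z)x_n+nm_n=nm,\qquad\text{where }\theta_n=\vartheta(x_n),\quad m_n=K_n'(\theta_n)\ge0.\tag{S2.3}$$

These quantities do not depend on the design. They satisfy $\theta_n\asymp n^{q-1}$ and $\theta_nx_n\sim\kappa n^q$. By (S1.2),

$$\theta_nV=o(\|\zeta_n\|).\tag{S2.4}$$

The tail $S(x)=\mathsf P(\varepsilon_1>x)$ is asymptotic to $c_0e^{-\lambda x^q}/(\lambda qx^{q-1})$. Put $\theta_n'=(1-q)\theta_n$, which tends to zero in all cases. Uniformly in $|\ell|\le nx_*/3$,

$$\log\frac{S(x_n+\ell)}{S(x_n)}=-(1+z)\theta_n\ell+O\Big(\frac{\theta_n'\ell^2+|\ell|}{n}\Big)+o(1).\tag{S2.5}$$

*Step 2: the contribution of one patient.* Fix $0<\eta<\min(1,x_*/3)$, to be chosen small below. The events

$$E_i=\Big\{|\varepsilon_i-x_n|\le\eta n,\ \sum_{j\ne i}\varepsilon_j^2\le\eta^2n^2\Big\}$$

are disjoint. We claim that, uniformly in $i$,

$$\log\mathsf P(\mathcal A\cap E_i)=\log B_n'+\log w(Z_i)-\kappa s_iZ_i^TG^{-1}\zeta_n+o(1+\|\zeta_n\|),\tag{S2.6}$$

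where $B_n'$ does not depend on the design and $\log B_n'=-(\mathcal I+o(1))n^q$. It suffices to prove this along an arbitrary sequence $i=i_n$.

Under $\mathsf Q$, let the $\varepsilon_j$, $j\ne i$, be independent with densities $\exp\{\theta_n\rho_jy-K_n(\theta_n\rho_j)\}f(y)$ on $|y|\le nx_*$. Put

$$\xi_j=\varepsilon_j-m_n\ (j\ne i),\qquad \xi_i=0,\qquad U=\sum_{j\ne i}\rho_j\varepsilon_j-nm_n,\qquad U^0=U-\mathsf E_{\mathsf Q}U.$$

By (S2.1), (S2.2) and Taylor's formula,

$$\mathsf E_{\mathsf Q}U=O(1+V),\qquad \mathsf E_{\mathsf Q}e^{tU^0}\le e^{Cnt^2}\quad\text{for }|t|\le z\theta_n/4,\tag{S2.7}$$

and $\sum_{j\ne i}K_n(\theta_n\rho_j)=(n-1)K_n(\theta_n)+O(\theta_nV)+o(1)$.

Let $c_i=\rho_i+\tau$ and $g_i=1+z-c_i=s_iu_i+z-\tau$. Then $|g_i|\le C(\sqrt{V/n}+1/n)$. Define

$$F=e^{\theta_n(g_ix_n-U)}\,\frac{\mathsf P(\mathcal A\cap E_i\mid\varepsilon_j,\ j\ne i)}{S(x_n)}.$$

On $E_i$ we have $|\varepsilon_j|\le nx_*$ for all $j\ne i$. The change of measure therefore gives

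$$\mathsf P(\mathcal A\cap E_i)=S(x_n)\exp\{(n-1)K_n(\theta_n)-n\theta_nm_n-\theta_ng_ix_n+O(\theta_nV)+o(1)\}\,\mathsf E_{\mathsf Q}F.\tag{S2.8}$$

When $\varepsilon_i=x$, write $N(x)=\|\tilde\Pi\varepsilon\|-x$. By (S2.3), $\mathcal A$ occurs exactly when

$$x-x_n\ge\ell(N(x)),\qquad\text{where }\ell(N)=\frac{g_ix_n-mV-U-\tau N}{c_i}.$$

We shall use the identity

$$g_ix_n-U-(1+z)\ell(N)=\frac{g_iU-g_i^2x_n+(1+z)(mV+\tau N)}{c_i}.\tag{S2.9}$$

*(a) A second moment bound.* On $E_i$ we have $\|\xi\|\le2\eta n$. Since $\tilde\Pi$ annihilates constants, we also have

$$N(x)\le\sqrt{(x-m_n)^2+\|\xi\|^2}-x\le R:=\frac{\|\xi\|^2}{nx_*}.$$

If $\ell(R)>\eta n$, then $F=0$. Otherwise the conditional probability in $F$ is at most $S(x_n+\ell')$, where $\ell'=\max(\ell(R),-\eta n)$.

Put $\phi(y)=\min(y^2/n,\eta|y|)$. Since $|\ell(R)|\le C(\sqrt{n(1+V)}+|U^0|+R)$,

$$\ell'^2/n\le\phi(\ell(R))\le C\{1+V+\phi(U^0)+R\}.$$

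By (S2.5) and (S2.9), with $C_1$ independent of $\eta$,

$$F\le Ce^{C\theta_nV}\exp\big\{C_1\big(\theta_n|g_iU^0|+\theta_n'\phi(U^0)+\theta_nR\big)\big\}\,1\{\|\xi\|\le2\eta n\}.$$

Let $M=6C_1$. We bound the three random terms separately.

First, $g_i\to0$, so (S2.7) gives $\mathsf E_{\mathsf Q}e^{M\theta_n|g_iU^0|}\le Ce^{C\theta_nV}$.

Second, (S2.7) gives $\mathsf Q(|U^0|>y)\le2\exp\{-c\min(y^2/n,\theta_ny)\}$. Choose $\eta$ with $M\eta\le c/2$. For large $n$ we also have $M\theta_n'\le c/2$. Then $\mathsf E_{\mathsf Q}e^{M\theta_n'\phi(U^0)}\le3$.

Third, require also that $2M\eta/x_*\le z/4$. Using $e^t\le1+te^t$ and (S2.2), we get

$$\mathsf E_{\mathsf Q}[e^{M\theta_nR};\|\xi\|\le2\eta n]\le\prod_{j\ne i}\Big(1+\frac{M\theta_n}{nx_*}\mathsf E_{\mathsf Q}\big[\xi_j^2e^{z\theta_n|\xi_j|/4}\big]\Big)\le C.$$

Hölder's inequality now yields

$$\mathsf E_{\mathsf Q}F^2\le Ce^{C\theta_nV}.\tag{S2.10}$$

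*(b) The typical value of $F$.* Under $\mathsf Q$, the $\xi_j$, $j\neq i$, have means tending to $0$ and variances tending to $v_*$, uniformly in $j$. Their fourth moments are bounded. With (S1.2), this gives

$$\|\xi\|^2/n\to v_*,\qquad (\tilde H\xi)_i\to0,\qquad \|\tilde H\xi\|^2/n\to0$$

in $\mathsf Q$-probability. Moreover,

$$\|\tilde\Pi\varepsilon\|^2=(x-m_n)^2(1-H_{ii})-2(x-m_n)(\tilde H\xi)_i+\|\xi\|^2-\|\tilde H\xi\|^2.$$

With probability tending to one, this is increasing in $x$ on $|x-x_n|\le\eta n$. Uniformly on that interval,

$$N(x)=-m_*-\tfrac12xH_{ii}+\frac{nv_*}{2x}+o_{\mathsf Q}(1).$$

Hence, with probability tending to one, $\mathcal A$ occurs on this interval exactly when $x\ge x^\dagger$, where

$$x^\dagger-x_n=\ell(N(x^\dagger))=O_{\mathsf Q}\big(\sqrt{n(1+V)}\big)=o_{\mathsf Q}(n).$$

The second condition in $E_i$ also holds with probability tending to one. The conditional probability in $F$ is then $S(x^\dagger)-S(x_n+\eta n)=(1+o_{\mathsf Q}(1))S(x^\dagger)$.

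We have $U=O_{\mathsf Q}(\sqrt n+V)$ and $nH_{ii}=1+Z_i^TG^{-1}Z_i+o(1)$. So (S2.5) and (S2.9) give

$$\log F=z\theta_nN_i+O_{\mathsf Q}\big(\theta_n(\sqrt V+V)\big)+o_{\mathsf Q}(1),\tag{S2.11}$$

where

$$N_i=-m_*+\frac{v_*}{2x_*}-\frac{x_*}{2}\big(1+Z_i^TG^{-1}Z_i\big).$$

*(c) The mean of $F$.* Every subsequence has a further subsequence along which $\theta_nV$ either tends to zero or stays bounded away from zero.

In the first case, (S2.10) gives uniform integrability, and (S2.11) gives $\log\mathsf E_{\mathsf Q}F=z\theta_nN_i+o(1)$.

In the second case, (S2.10) gives an upper bound and (S2.11) a lower bound. Together they show that $\log\mathsf E_{\mathsf Q}F-z\theta_nN_i=O(\theta_nV)$ along the subsequence.

By (S2.4), in both cases

$$\log\mathsf E_{\mathsf Q}F=z\theta_nN_i+o(1+\|\zeta_n\|).$$

Now $z\theta_nN_i$ equals $\log w(Z_i)$ plus a constant plus $o(1)$. Also

$$\theta_ng_ix_n=\kappa s_iZ_i^TG^{-1}\zeta_n+\theta_nx_n(z-\tau_n)+o(\|\zeta_n\|).$$

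Substitution in (S2.8) proves (S2.6), with a sequence $B_n'$ that does not depend on the design and satisfies

$$\log B_n'=\log S(x_n)+(n-1)K_n(\theta_n)-n\theta_nm_n+O(1).$$

For $q=1$ this equals $-(\mathcal I+o(1))n$. For $q<1$ we have $nK_n(0)\to0$ and $0\le K_n(\theta_n)-K_n(0)\le\theta_nm_n=o(n^{q-1})$. So it equals $-(\mathcal I+o(1))n^q$. The claim is proved.

*Step 3: other configurations are negligible.* Since $\|\zeta_n\|=o(n^q)$, (S2.6) implies

$$\mathsf P(\mathcal A)\ge\exp\{-(\mathcal I+o(1))n^q\}.\tag{S2.12}$$

Define

$$y_j=\frac{\varepsilon_j}{n}1\{|\varepsilon_j|>n^{1/4}\},\qquad \omega=\frac1n\sum\rho_j\varepsilon_j1\{|\varepsilon_j|\le n^{1/4}\}-m_*,$$

and write $\|y\|_q=(\sum|y_j|^q)^{1/q}$. Since $\|\tilde\Pi\varepsilon\|\le n\|y\|_2+n^{3/4}$, on $\mathcal A$ we have

$$\omega+\sum y_j+z\|y\|_2\ge(1+z)x_*-o(1)(1+\|y\|_1).\tag{S2.13}$$

Fix $0<\lambda'<\lambda$ and $t\in\mathbb R$, with $|t|<\lambda$ if $q=1$. Put $k(t)=K(t)$ if $q=1$, and $k(t)=0$ if $q<1$. Then

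$$\mathsf E\exp\big\{n^q\big(t(\omega+m_*)+\lambda'\|y\|_q^q\big)\big\}\le\exp\{n^q(k(t)+o(1))\}.$$

To see this, factor the expectation over $j$. In each factor, the region $|\varepsilon_j|>n^{1/4}$ contributes $o(1/n)$. If $q=1$, the remaining region contributes at most $e^{K(t\rho_j)}$. If $q<1$, the exponent on that region is $o(1)|\varepsilon_j|^q$ in absolute value, so by symmetry the contribution is at most $1+O(n^{2q-2})$.

For the rest of this step, limits are in probability under $\mathsf P(\cdot\mid\mathcal A)$. Markov's inequality and (S2.12) give

$$t(\omega+m_*)+\lambda'\|y\|_q^q\le k(t)+\mathcal I+o_P(1).$$

Taking $t=0$ shows that $\|y\|_1\le\|y\|_q=O_P(1)$. The inequality therefore also holds with $\lambda'=\lambda$. With $t=\theta_*+h$ it becomes

$$(\theta_*+h)\omega+\lambda\|y\|_q^q\le\lambda x_*^q+Ch^21\{q=1\}+o_P(1).\tag{S2.14}$$

This holds for all $h$ if $q<1$, and for all small $|h|$ if $q=1$.

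If $q<1$, taking $h$ large and of either sign shows that $\omega\to0$. If $q=1$, then (S2.13) gives $\theta_*\omega+\lambda\|y\|_1\ge\lambda x_*-o_P(1)$. Hence $h\omega\le Ch^2+o_P(1)$ for small $h$ of either sign, and again $\omega\to0$.

Now (S2.14) with $h=0$ gives $\|y\|_1\le x_*+o_P(1)$. By (S2.13), each of $\sum y_j$, $\|y\|_2$ and $\|y\|_1$ must tend to $x_*$. Since $\max_j|y_j|\ge\|y\|_2^2/\|y\|_1$, one coordinate of $y$ tends to $x_*$, and the absolute values of the others have sum tending to zero. Therefore $\mathsf P(\bigcup_iE_i\mid\mathcal A)\to1$.

*Step 4: summation.* By Step 3 and (S2.6),

$$\log\pi_n=\log(nB_n')+\log\Big\{\frac1n\sum_iw(Z_i)e^{-\kappa s_iZ_i^TG^{-1}\zeta_n}\Big\}+o(1+\|\zeta_n\|).$$

The second term equals $\log\mathsf Ew(Z)+\Gamma(\zeta_n)+o(1+\|\zeta_n\|)$. Along a subsequence on which $\zeta_n$ converges, this follows from the weak convergence in Definition 1. Along one on which $\|\zeta_n\|\to\infty$ and $\zeta_n/\|\zeta_n\|\to\zeta$, both expressions equal

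$$\kappa\|\zeta_n\|\big\{\operatorname{ess\,sup}|Z^TG^{-1}\zeta|+o(1)\big\}.$$

For the empirical average, the upper bound uses the support condition and the lower bound uses the weak convergence.

Take $B_n=nB_n'\,\mathsf Ew(Z)$. By (2.3), $1+\|\zeta_n\|\le C(1+\Gamma(\zeta_n))$, and (2.4) follows. $\Box$

**Proof of Corollary 2.** If $q>1$, then $f$ satisfies the bound in Theorem 1 with every exponential rate, and $K'(t)\to\infty$ as $t\to\infty$. So Theorem 1 applies to every $\mu>0$. The first two rows follow from its symmetric case and $V_n\asymp\|\Delta_n\|^2/n$. The last two rows follow from (2.3) and (2.4). $\Box$

**Proof of Remark 2.** It suffices to show that $\mathsf P(T\le0)=o(\pi_n)$.

In Theorem 1, Chernoff's bound gives $\mathsf P(T\le0)\le\exp\{\mathcal K(\hat\theta)-\hat\theta m(n-V)\}$. This is at most $e^{-c\sqrt n}\pi_n$ by (S1.7).

In Theorem 2, $\log\pi_n=-(\mathcal I+o(1))n^q$. Here $\mathcal I=\lambda\{m/(1+z)\}^q$ if $q<1$, and $\mathcal I=\theta_*m-K(\theta_*)$ if $q=1$. Both are strictly decreasing in $z$ while $\mu>\mu_c$. Apply the theorem with a slightly smaller positive critical value. $\Box$

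## S3. Deriving the bounds on the selection bias

We first check that $SB_n\to1/2$ implies regularity. For a bounded continuous $\psi$, write

$$\sum_{k\le n}s_k\psi(Z_k)=\sum_{k\le n}\{s_k-(2p_k-1)\}\psi(Z_k)+\sum_{k\le n}(2p_k-1)\psi(Z_k).$$

The first sum is a martingale with bounded increments. Thus

$$\mathsf E\Big|\sum_{k\le n}s_k\psi(Z_k)\Big|\le\|\psi\|_\infty\big\{\sqrt n+2n(SB_n-\tfrac12)\big\}=o(n).\tag{S3.1}$$

Together with the law of large numbers, this gives regularity. In particular, the design matrix is singular with probability tending to zero, and the value given to $LossP_n$ on that event is immaterial.

**Proof of Theorem 3.** For an integer $j$, the discrete Tanaka identity is

$$|D_k-j|-|D_{k-1}-j|=s_k\operatorname{sgn}(D_{k-1}-j)+1\{D_{k-1}=j\},$$

where $\operatorname{sgn}0=0$. Sum over $k\le N$, take expectations, and use (S3.1) with $\psi=1$. This gives

$$\sum_{k<N}\mathsf P(D_k=j)\le\mathsf E|D_N|+2N(SB_N-\tfrac12)\le4N\delta_N.$$

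Put $A_N=\eta/(8\delta_N)$. Summing over $|j|\le A_N$ gives

$$\frac1N\sum_{n\le N}\mathsf P(|D_n|\le A_N)\le\eta+4\delta_N+\frac1N.\tag{S3.2}$$

Since $q\ge1/2$, we have $\delta_N=O(N^{q-1})$. So $N^{q-1}A_N\ge c_1$ for some $c_1>0$. If $n\le N$ and $|D_n|>A_N$, then $\zeta_n=n^{q-1}\Delta_n$ satisfies $\|\zeta_n\|\ge N^{q-1}A_N\ge c_1$. By (2.3) and Theorem 2, there is $c_2>0$ such that

$$\mathsf P\big(\|\zeta_n\|\ge c_1,\ -\log LossP_n\le c_2\|\zeta_n\|\big)\to0.$$

With (S3.2), this proves (3.1) for $c=c_2\eta/8$. Since $N^{q-1}/\delta_N$ is bounded away from zero, (3.1) with $\eta=1/2$ rules out efficiency.

Under the last assumptions of the theorem, $N^{q-1}/\delta_N\to\infty$. Then (3.1) shows that the Cesàro means of $\mathsf E\min(LossP_n,1)$ tend to zero. A nonnegative sequence with this property tends to zero along a set of density one. $\Box$

**Proof of Theorem 4.** By (4.2), the procedure is regular and $\Delta_n=O_P(n^{\gamma/2})$. We show that $|D_n|\asymp_Pn^{\gamma/2}$. A lower bound of this order for the imbalance in mean square appears in Tao and Zhang (2026), but we need one in probability.

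As $g$ is bounded and differentiable at zero, $|g(x)-1/2|\le C|x|$. So (4.2) gives $\mathsf E(2p_k-1)^2\le Ck^{-\gamma}$.

Fix $\eta>0$, and compare the procedure with the one that assigns the last $l=\lceil\eta n^\gamma\rceil$ of the $n$ patients by fair coins. The Kullback–Leibler divergence of Bernoulli$(p)$ from Bernoulli$(1/2)$ is at most $(2p-1)^2$. By the chain rule and Pinsker's inequality, the two procedures are within total variation distance $C\sqrt\eta$ for large $n$.

Under the modified procedure, each value of $D_n$ has probability at most $C/\sqrt l$. Hence, under the original procedure,

$$\limsup_{n\to\infty}\mathsf P(|D_n|\le\eta n^{\gamma/2})\le C\sqrt\eta.$$

So both $|D_n|$ and $\|\Delta_n\|$ are $\asymp_Pn^{\gamma/2}$.

Part (i) now follows from (2.3) and (2.4). For part (ii), $V_n$ and $R_n$ are $o_P(1)$, so (2.2) reduces to $-\log LossP_n=a_\mu D_n+o_P(1)$. $\Box$

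**Proof of Corollaries 3 and 4.** Corollary 3 is the last assertion of Theorem 3 with $q=1$. For Corollary 4, if $b<1-q$, take $\gamma=2b$ in (4.1) and apply (4.2) and Theorem 4(i). If $b\ge1-q$, Theorem 3 rules out efficiency. $\Box$
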